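\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\greedy}{{\tt Greedy}}
\newcommand{\fg}{{\tt FG}}
\newcommand{\pme}{{\tt PME}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Competing with the Best Learner in Polymatroid Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for polymatroid semi-bandits are tight on some instances, but they do not say how far a policy is from the best policy for the instance at hand. We study this question for independent items with arbitrary priors, where the best policy is the Bayes-optimal one. On every matroid and at every horizon $n$, we show that a polynomial-time policy has regret within a universal constant of the optimal regret. On every polymatroid whose positive marginal gains lie within a factor $c$ of each other, a greedy policy is within $O(c^2 \log n)$. Matroids are the case $c = 1$, and the constant guarantee ends with them. For $c = 2$, a factor of $\Omega(\log\log n)$ is necessary unless $\mathrm{NP} \subseteq \mathrm{BPP}$. A factor of $\Omega(c)$ is necessary for any policy that queries the polymatroid polynomially many times.
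\end{abstract}

\section{Introduction}

A modular function is maximized on a polymatroid by a greedy method \citep{edmonds}. \citet{source} asked whether this structure also makes the function easy to learn from semi-bandit feedback. They bounded the regret of an optimistic greedy policy, {\tt OPM}, and proved nearly matching lower bounds on partition matroids.

The offline and online guarantees are of different kinds. The greedy method is optimal on \emph{every} instance, while {\tt OPM} is near optimal on the \emph{hardest} ones. To ask the stronger question about learning, put a prior on each item. There is then a least achievable regret $R^*(n)$ for the given polymatroid, prior, and horizon. It is the value of a dynamic program of exponential size. Does greedy structure let an efficient policy come close to it?

When one item is played at a time and rewards are discounted, the answer is the index theorem of \citet{gittins}. It is natural to run the greedy method on Gittins indices, but this already fails on a matroid of rank two, where it can have regret $\Omega(\sqrt n)$ although $R^*(n) = O(1)$. {\tt OPM} and Thompson sampling can have regret $\Omega(n)$ when $R^*(n) \le 1$ (Section~\ref{sec:compare}).

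We have three results. The first and main one is a polynomial-time policy with regret $O(R^*(n))$ on every matroid (Theorem~\ref{thm:matroid}). The constant does not depend on the matroid, the priors, or the horizon. The proof rests on an inequality for random subsets of a matroid (Lemma~\ref{lem:main}).

The second is a simpler policy for all polymatroids, which does not need to know $n$. Its regret is $O(c^2 \log n) R^*(n)$, where $c$ is the ratio of the largest to the smallest positive marginal gain (Theorem~\ref{thm:poly}). In the three applications of \citet{source}, $c$ is $1$ for spanning trees, $2$ for their flow network, and at most the largest number of genres of a movie for recommendations.

The third is that no efficient policy can remove the dependence on $c$ or on $n$ from the second result (Propositions~\ref{prop:oracle} and~\ref{prop:hard}). So matroids and polymatroids, which obey the same bounds in \citet{source}, differ in how well they can be learned efficiently.

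We write $A + e$ and $A - B$ for union and difference, $x(A) = \sum_{e \in A} x_e$, and $a^+ = \max\{a, 0\}$. The symbols $\vee$ and $\wedge$ denote the entrywise maximum and minimum.

\section{Polymatroids}

A polymatroid on a set $E$ of $L$ items is given by a monotone submodular function $f$ with $f(\emptyset) = 0$. Let $K = f(E)$. We delete items with $f(e) = 0$. The procedure $\greedy(w)$ sorts the items by decreasing weight, with a fixed rule for ties, and gives each item its marginal gain over its predecessors. We call its outputs \emph{bases}. They are the vertices of the base polytope. Lowering the weights of other items never lowers the entry of an item. For $w \ge 0$, the value of the best basis is
\begin{align}
h(w) = \ip{w}{\greedy(w)} = \int_0^\infty f(\{e : w_e > \theta\})\, d\theta. \label{eq:h}
\end{align}
So $h$ is convex and monotone, and $h(v \vee w) + h(v \wedge w) \le h(v) + h(w)$.

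We scale $f$ so that its smallest positive marginal gain is $1$, and call $c = \max_e f(e)$ the \emph{spread}. Every non-zero entry of a basis lies in $[1, c]$.

The spread is $1$ exactly when $f$ is the rank function of a matroid. In that case we identify bases with sets and write $\cl$ for the closure. An item $e \in G$ is \emph{cyclic} in $G$ if $e \in \cl(G - e)$. Define $\lambda_e(w) \ge 0$ by
\[
\lambda_e(w) > \theta \iff e \in \cl(\{e' \ne e : w_{e'} > \theta\}) \qquad (\theta \ge 0).
\]
By \eqref{eq:h}, neither $\lambda_e(w)$ nor $h(w) - \max\{w_e, \lambda_e(w)\}$ depends on $w_e$. For a basis $A$, integrating $|A \cap \cl(G)| \le f(G)$ over the level sets $G$ of $w$ gives
\begin{align}
\sum_{e \in A} (\lambda_e(w) - w_e)^+ \le h(w) - w(A). \label{eq:exchange}
\end{align}

\section{Bayesian Polymatroid Bandits}

\subsection{Model}

Each item $e$ has an unknown weight distribution on $[0,1]$ with mean $\mu_e$, which is drawn from a known prior. Its weights are i.i.d.\ given this distribution. Different items are independent. In episode $t$, the agent plays a basis $x_t$ and observes the weights of the items in its support, as in \citet{source}. The regret is
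\[
R(n) = \E \sum_{t=1}^n \big(h(\mu) - \ip{\mu}{x_t}\big),
\]
and $R^*(n)$ is its infimum over all policies. We write $m$ for the vector of posterior means.

We draw the sequence of observations of each item in advance, so that two policies can be run on the same sequences. If prefixes of these sequences are read adaptively, then the items remain independent given what was read, and each has its law conditioned on its own prefix. Our upper bounds use only this fact, and not that the observations are i.i.d.

For statements about computation, $f$ is given by a value oracle, and the posterior of each item over its first $n$ observations by an explicit Markov chain. A Beta-Bernoulli item has $O(n^2)$ states. An \emph{efficient policy with ratio $a$} takes any $\delta > 0$, runs in time polynomial in $L$, $n$, $K/\delta$, and the size of the chains, and has $R(n) \le a R^*(n) + \delta$. The term $\delta$ only accounts for Monte Carlo error (Appendix~\ref{sec:implementation}).

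\subsection{Algorithms}

Both algorithms work in stages. Stage $j$ has parameter $k = k_j = \lceil (1+\alpha)^{j-1} \rceil$, where $0 < \alpha \le 1$. It starts by playing $z = \greedy(m)$ for $k$ episodes. Let $B$ be the support of $z$. Later the stage reaches a \emph{checkpoint}. From then until the end of the stage, new observations of items in $B$ are stored but not read. At a checkpoint, $m_e(i)$ denotes the posterior mean of $e$ after $i$ further observations, and $m_e = m_e(0)$.

\paragraph{Frozen Greedy ($\fg$), for polymatroids.} Let $\alpha = 1/(32c)$. The checkpoint follows the first $k$ episodes. For $e \notin B$ and $i < 2k$, let $\gamma_e(i)$ be the finite-horizon Gittins index. This is the largest $p$ such that
\[
\E\Big[\textstyle\sum_{i \le i' < \sigma} (m_e(i') - p) \,\Big|\, \text{first $i$ observations}\Big] \ge 0
\]
for some stopping time $i < \sigma \le 2k$. Put $\gamma_e(2k) = -\infty$. The \emph{charge} of $e$ is $\underline\gamma_e(i) = \min_{i' \le i} \gamma_e(i')$, and an \emph{excursion} is a maximal run of plays with the same charge. After the checkpoint, $\fg$ proceeds as follows.
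\begin{enumerate}
\item For $2k$ episodes, play $\greedy(v)$, where $v_b = m_b$ for $b \in B$ and $v_e$ is the current charge for $e \notin B$.
\item Do the same for $2k$ more episodes, but set $v_e = -\infty$ whenever $e \notin B$ is not in the middle of an excursion.
\end{enumerate}
Since $f(B) = K$, items with $v_e = -\infty$ are not played.

\paragraph{Priced Matroid Exploration ($\pme$), for matroids.} Let
\[
D = 2^{15}, \qquad \alpha = \frac{1}{48 D^2}, \qquad \kappa = \frac{1}{4n}, \qquad \beta = \frac{1}{1+\kappa}.
\]
At any posterior, the retirement value of \citet{whittle} is
\[
\phi_e(\lambda) = \sup_\sigma \E\Big[(1-\beta) \textstyle\sum_{i < \sigma} \beta^i m_e(i) + \beta^\sigma \lambda\Big],
\]
where $i$ counts observations from that posterior. It is convex, equals $m_e$ for $\lambda \le 0$, and equals $\lambda$ for $\lambda \ge 1$. So its right derivative $F_e$ is a distribution function on $[0,1]$. With independent uniform variables $U_e \in [0,1]$, define the \emph{surrogate weights}
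\[
W_e = F_e^{-1}(U_e), \qquad W_e^- = F_e^{-1}\big(U_e / (1 + \kappa/D)\big) \le W_e.
\]
Then $\phi_e(\lambda) = \E \max\{W_e, \lambda\}$ and $\E W_e = m_e$. The top of the support of $W_e$ is the discounted Gittins index $\gamma_e$. Let $\prec$ order the items by decreasing $\gamma_e$. Call $e$ \emph{open} if $e \notin \cl(\{e' \prec e : W_{e'} \ge \gamma_e\})$. Define
\[
I_e = \E\big[(\lambda_e(W^-) - m_e)^+ \I{e \text{ is open}}\big], \qquad u = m + D I,
\]
where the expectation is over $U$. After the first $k$ episodes of a stage, $\pme$ takes three steps.

\begin{enumerate}
\item \emph{Search.} With probability $1/(k+1)$, stop. Otherwise play $\greedy(u)$, update the posterior, and repeat. The checkpoint is the moment of stopping.

\item \emph{Price.} Let $p$ attain
\begin{align}
\Lambda = \min_{p \in [0,1]^E :\ p = m \text{ on } B} \Big[h(p) - m(B) + \frac1D \sum_{e \notin B} \E (W_e - p_e)^+\Big]. \label{eq:Lambda}
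\end{align}
The \emph{budget} of $e \notin B$ is $b_e = \E(W_e - p_e)^+$, and $b_e = 0$ on $B$. Let $\lg$ be the piecewise linear interpolation of $\log_2$ between integer powers of two. Let $x$ maximize $\ip{p}{x} + \sum_{e : b_e > 0} (b_e/D) \lg x_e$ on the base polytope, and let $P$ be a supergradient at $x$ that certifies optimality. Then $x$ maximizes $\ip{P}{\cdot}$, $P_e = p_e$ if $b_e = 0$, and
\begin{align}
b_e/D \le x_e (P_e - p_e) \le 2 b_e/D, \qquad b(E) \le D\Lambda, \qquad h(P) - m(B) \le 2\Lambda. \label{eq:market}
\end{align}
The last two bounds use $h(p) \ge m(B)$ and $h(P) = \ip{P}{x} \le h(p) + 2b(E)/D$.

\item \emph{Spend.} For $e \notin B$, let $\ell_e(i) = (P_e - m_e(i))^+$, and let $g_e(i)$ be $\phi_e(P_e) - P_e$ evaluated after $i$ further observations. The next play of $e$ then takes virtual time $\xi_{e,i}\, \ell_e(i)/g_e(i)$, where the $\xi_{e,i}$ are independent standard exponentials. This time is $\infty$ if $g_e(i) = 0$. Let $\sigma_e$ be the number of plays that fit into virtual time $k$, capped at $k$. Whether $\sigma_e > i$ is known after $i$ plays.

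Let $M_P$ be the matroid whose bases are the bases of maximum $P$-weight. In each of $5D^2k$ episodes, scan the items with $b_e > 0$ in a fixed order of decreasing $b_e/x_e$. Select $e$ if it has had fewer than $\sigma_e$ plays in this step and the selected set $S$ stays independent in $M_P$. Play the greedy basis of $B + S$ for weights $P$, breaking ties in favor of $S$.
\end{enumerate}

The basis played in the last step contains $S$, because $S$ lies in a basis of maximum $P$-weight. Its $P$-weight is at least $m(B)$. So for every set $S$ independent in $M_P$, this construction gives a basis $A$ with
\begin{align}
w(A) \ge m(B) + \sum_{e \in S} (w_e - P_e) \quad \text{whenever } w = m \text{ on } B. \label{eq:complete}
\end{align}

The two kinds of exploration have different roles. Spending lets each item pay for its observations at the rate of its potential gain. This is affordable when the gains of different items add up. Searching handles the parts of the matroid in which many promising items compete for few places.

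\section{Analysis}

We first compare a stage with an arbitrary policy (Section~\ref{sec:decomposition}). We then prove the two upper bounds (Sections~\ref{sec:poly} and~\ref{sec:matroid}), compare with standard policies (Section~\ref{sec:compare}), and prove the lower bounds (Section~\ref{sec:lower}).

\subsection{Regret Decomposition}
\label{sec:decomposition}

Let $\rho_j = \E h(\mu) - \E h(m)$, where $m$ is taken at the start of stage $j$. This is the regret of one play of $z$. By Jensen's inequality it is non-increasing in $j$, and $\rho_1 = R^*(1)$. Let $J$ be the first index with $\sum_{j \le J} k_j \ge n$. The regret of each episode is non-negative, so it suffices to bound the regret of the first $J$ complete stages. Define
\[
\cX = \sum_{j \le J} k_j \rho_j, \qquad \cY = \sum_{j \le J} k_j (\rho_j - \rho_{j+1}).
\]
We have $k_j \le 1 + \sum_{i<j} k_i$ and $k_j \le 2(1+\alpha)^{j-1}$. These bounds and summation by parts give
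\begin{align}
k_J \le n, \qquad \sum_{j \le J} k_j \le 2n, \qquad \sum_{j : k_j \le t} k_j \le \frac{4t}{\alpha}, \qquad \cY \le 2R^*(1) + 2\alpha \cX. \label{eq:schedule}
\end{align}

Run any policy $\pi$ on the same observation sequences. Let $r_t$ be its expected regret in episode $t$. Let $s_t \le r_t$ be the expected regret of the best basis given its first $t-1$ episodes. The sequence $s_t$ is non-increasing.

Consider the checkpoint of a stage with parameter $k$. The \emph{lead} $\tau_e < k$ is the number of observations of $e$ that $\pi$ makes in its first $k-1$ episodes and that our algorithm has not yet made. Items in $B$ have no lead, since we have just played them $k$ times. Given the checkpoint, the sequences of the other items, and the coins of $\pi$, the lead $\tau_e$ is a stopping time for the remaining observations of $e$.

A \emph{price vector} is any $P \ge 0$ that agrees with $m$ on $B$ and is determined by the checkpoint and independent coins. Write $\Phi(P) = h(P) - \ip{m}{z} \ge 0$ and $\ell_e(i) = (P_e - m_e(i))^+$. If $w \ge 0$ agrees with $m$ on $B$, then $h(P \wedge w) \ge \ip{m}{z}$, and so
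\begin{align}
h(P \vee w) \le h(w) + \Phi(P). \label{eq:join}
\end{align}

\begin{lemma}
\label{lem:lead}
On any polymatroid, every price vector of stage $j$ satisfies
\begin{align}
\rho_j &\le s_k + \E\Phi(P) + c \sum_{e \notin B} \E (m_e(\tau_e) - P_e)^+, \label{eq:benefit} \\
\sum_{e \notin B} \E \sum_{i < \tau_e} \ell_e(i) &\le \sum_{t<k} r_t + k\, \E\Phi(P). \label{eq:leadcost}
\end{align}
\end{lemma}
\begin{proof}
For $t \le k$, let $w^t$ be the posterior mean given the checkpoint and the first $t-1$ episodes of $\pi$. It agrees with $m$ on $B$. We have $\E h(w^k) \ge \E h(\mu) - s_k$ and $\E\ip{m}{z} = \E h(\mu) - \rho_j$. Also $h(w^k) \le h(P) + c\sum_{e \notin B} (w^k_e - P_e)^+$ and $w^k_e = m_e(\tau_e)$. This proves \eqref{eq:benefit}.

Let $\pi$ play $y$ in episode $t < k$. The non-zero entries of $y$ are at least $1$. So the terms of \eqref{eq:leadcost} that come from this episode sum to at most $\ip{P \vee w^t - w^t}{y}$. By \eqref{eq:join}, this is at most $h(w^t) - \ip{w^t}{y} + \Phi(P)$, whose expectation is at most $r_t + \E\Phi(P)$.
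\end{proof}

Summing \eqref{eq:leadcost} over stages counts the regret of $\pi$ once per stage. We next show that the observations that our algorithm repeats need to be paid for only once in total.

\begin{lemma}
\label{lem:once}
On a matroid, let $P^j$ be a price vector of stage $j$. Let $C_j = \sum_{e \notin B} \E\sum_{i < \tau_e \wedge \hat\sigma_e} \ell_e(i)$, where $\hat\sigma_e$ is the number of plays of $e$ in stage $j$ after the checkpoint. Then
\[
\sum_{j \le J} C_j \le \sum_{t \le n} r_t + \sum_{j \le J} k_j\, \E\Phi(P^j).
\]
\end{lemma}
\begin{proof}
For an independent set $S$, let $\cost(S, w) = h(w) - \max\{w(A) : A \supseteq S \text{ a basis}\} \ge 0$. The maximum is convex in $w$, and it equals $h(w + a\mathbf{1}_S) - a|S|$ for large $a$. By submodularity of $h$, $\cost(\cdot, w)$ is superadditive on disjoint subsets of a basis.

Fix $t \le n$ and let $A_0$ be the basis that $\pi$ plays in episode $t$. If $t < k_j$, let $S_j \subseteq A_0$ contain the items whose observation in this episode contributes a positive term to $C_j$. Otherwise let $S_j = \emptyset$. Our algorithm makes each observation only once, so these sets are disjoint. Put $A_j = A_{j-1} - S_j$.

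Let $w^j$ be the posterior mean given the first $t-1$ episodes of $\pi$, its coins, and everything that our algorithm has read or drawn by the end of stage $j$. This information determines $S_j$, $A_j$, and $P^j$. Whether an observation contributes to $C_j$, and at what price, is decided by both policies before they read that observation. Hence the contribution of episode $t$ to $C_j$ is
\[
\E[P^j(S_j) - \mu(S_j)] = \E[P^j(S_j) - w^j(S_j)].
\]
If $t < k_j$, then $w^j$ agrees with $P^j$ on the set $B$ of stage $j$. Applying \eqref{eq:join} to the best basis that contains $S_j$ gives
\[
P^j(S_j) - w^j(S_j) \le \cost(S_j, w^j) + \Phi(P^j).
\]
By superadditivity and then Jensen's inequality,
\[
\E\cost(S_j, w^j) + \E\cost(A_j, w^j) \le \E\cost(A_{j-1}, w^{j-1}) + \E[h(w^j) - h(w^{j-1})].
\]
This telescopes to $\sum_j \E\cost(S_j, w^j) \le \E[h(w^J) - w^0(A_0)] \le r_t$. Now sum over $t$.
\end{proof}

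\subsection{Upper Bound for Polymatroids}
\label{sec:poly}

\begin{theorem}
\label{thm:poly}
There is a universal constant $C$ such that, for every polymatroid of spread $c$, all priors, and all $n$, the regret of $\fg$ satisfies
\[
R(n) \le C c^2 \sum_{i=0}^{\lfloor \log_2 n \rfloor} R^*(\lfloor n/2^i \rfloor) \le C c^2 (1 + \log_2 n)\, R^*(n).
\]
\end{theorem}
\begin{proof}
We use the charges as \citet{weber} does. At a fixed price, it is optimal to play an item while its index is at least the price. So the expected sum of $m_e(i) - \underline\gamma_e(i)$ over the rest of an excursion is zero at its start and non-negative inside it. Let $V_e$ be independent and uniform on $\{0, \dots, 2k-1\}$. In this proof, let $W_e = \underline\gamma_e(V_e)$ for $e \notin B$ and $W_b = m_b$ for $b \in B$. Then for $e \notin B$,
\begin{align}
2k\, \E(W_e - p)^+ = \max_{\sigma \le 2k} \E \sum_{i < \sigma} (m_e(i) - p). \label{eq:onearm}
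\end{align}
We condition on the checkpoint and put $\Gamma = \E h(W) - \ip{m}{z}$.

\emph{The cost of a stage.} The vector $v$ only decreases. So once an excursion of $e$ begins, the entry of $e$ in the played basis is positive and non-decreasing until the excursion ends. In particular, every excursion that begins is completed. By summation by parts, the expected sum over the excursion of this entry times $m_e(i) - \underline\gamma_e(i)$ is non-negative. The expected return after the checkpoint is therefore at least the expected sum of $\ip{v}{\greedy(v)}$, and each of these terms is at least $\ip{m}{z}$. So stage $j$ has regret at most $5k\rho_j$.

\emph{The progress of a stage.} Consider a shadow copy of the first $2k$ episodes after the checkpoint. In the shadow, an item $e \notin B$ \emph{locks} when it is played for the $(V_e+1)$-th time. It then keeps the charge $W_e$ forever and its count stops. By induction, no count in the shadow exceeds the real count. Indeed, if the two counts of an unlocked item agree, then so do its charges, while the other items have charges at least as high in the shadow.

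Let $F$ contain the items for which the shadow begins the excursion that contains $V_e$. Let $y$ be the greedy basis of $B + F$ for weights $W$. The real run completes every excursion that the shadow begins, so it determines $y$ given $V$.

Fix the sequences and the variables $V$ of all items but $e$, and the observations of $e$ up to the start of one of its excursions. If $V_e$ falls in this excursion, then the shadow charge of $e$ never changes again. So $y_e$ is constant on this event. The expectation of $\mu_e - W_e$ times the indicator of this event is zero, by the excursion identity. Thus $\E\ip{\mu}{y} = \E\ip{W}{y}$.

Fix $\theta \ge 0$ and let $G = \{e : W_e > \theta\}$. Let $F_t$ consist of $B \cap G$ and the items of $G$ that are locked after $t$ episodes. In episode $t+1$, the played items with $v_e > \theta$ span $G$. Each of them that is not in $F_t$ joins it with probability at least $1/(2k)$. By submodularity,
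\[
\E[f(F_{t+1}) - f(F_t)] \ge \frac{1}{2k} \E[f(G) - f(F_{2k})].
\]
So $2\E f(F_{2k}) \ge \E f(G) + f(B \cap G)$. Integrating over $\theta$ gives $\E\ip{W}{y} \ge \ip{m}{z} + \Gamma/2$. After averaging over the checkpoint,
\begin{align}
\E\Gamma \le 2(\rho_j - \rho_{j+1}). \label{eq:progress}
\end{align}

\emph{The comparison.} Draw an independent copy $\tilde W$ of $W$, with level sets $\tilde G_\theta$. Let $P = m$ on $B$. For $e \notin B$, define $P_e \ge 0$ by $P_e > \theta \iff f(\tilde G_\theta + e) = f(\tilde G_\theta)$. Then $h(P) = h(\tilde W)$, so $\Phi(P)$ has conditional mean $\Gamma$. If $P_e \le \theta$, then the marginal gain of $e$ over $\tilde G_\theta - e$ is at least $1$. By independence and submodularity,
\[
\sum_{e \notin B} \PP(P_e \le \theta < W_e) \le \E\sum_{e \in \tilde G_\theta - B} \big(f(\tilde G_\theta) - f(\tilde G_\theta - e)\big) \le \E\big[f(\tilde G_\theta) - f(\tilde G_\theta \cap B)\big].
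\]
Hence $\sum_{e \notin B} \E(W_e - P_e)^+ \le \Gamma$. In \eqref{eq:onearm}, use the rule that plays until $\tau_e$ and then continues to the end if $m_e(\tau_e) > P_e$. This gives
\[
\E(m_e(\tau_e) - P_e)^+ \le 2\E(W_e - P_e)^+ + \frac1k \E\sum_{i < \tau_e} \ell_e(i).
\]
Apply Lemma~\ref{lem:lead} with policies $\pi$ whose regret at horizon $k$ approaches $R^*(k)$, and note that $k s_k \le \sum_{t \le k} r_t$. With \eqref{eq:progress}, we get
\[
k\rho_j \le (1+c) R^*(k) + (1+3c) k\, \E\Gamma \le 2cR^*(k) + 8ck(\rho_j - \rho_{j+1}).
\]
By \eqref{eq:schedule} and the choice of $\alpha$, $\cX \le 2c\sum_j R^*(k_j) + 16cR^*(1) + \cX/2$. Each interval $(n/2^{i+1}, n/2^i]$ contains $k_j$ for $O(c)$ stages, and $R(n) \le 5\cX$.
\end{proof}

\subsection{Upper Bound for Matroids}
\label{sec:matroid}

\begin{theorem}
\label{thm:matroid}
There is a universal constant $C$ such that, for every matroid, all priors, and all $n$, the regret of $\pme$ satisfies $R(n) \le C R^*(n)$.
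\end{theorem}

We need three lemmas. The first bounds the total cost of searching. The second shows that $\Lambda$ is small when there is little to search for. The third shows that spending is rarely obstructed.

Let $\bar\phi_e$ be the expectation of $\phi_e$ after one more observation, and let $d_e = \bar\phi_e - \phi_e$. Then $\bar\phi_e(\lambda) = \E\max\{W'_e, \lambda\}$, where $W'_e$ is the surrogate weight after that observation. The Bellman equation is $\phi_e(\lambda) = \max\{\lambda, (1-\beta)m_e + \beta\bar\phi_e(\lambda)\}$, and $\bar\phi_e(\lambda) \ge \max\{m_e, \lambda\}$. Therefore
\begin{align}
0 \le d_e(\lambda) \le \kappa(\phi_e(\lambda) - m_e), \quad \text{with equality on the right if } \lambda \le \gamma_e. \label{eq:bellman}
\end{align}
Differentiating the equality gives
\begin{align}
\PP(W'_e \le \theta) = (1+\kappa) F_e(\theta) \quad \text{for } \theta < \gamma_e. \label{eq:cdf}
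\end{align}
Our potential is $\Psi = \E h(W)$, a function of the current posterior. We have $\max\{m_e, \lambda\} \le \phi_e(\lambda) \le \E\max\{\mu_e, \lambda\}$. Replacing one coordinate at a time shows that $\Psi$ lies between $h(m)$ and the posterior mean of $h(\mu)$.

\begin{lemma}
\label{lem:potential}
Playing a basis $A$ increases $\Psi$ in expectation by at least $\kappa I(A)/D$ and at most $\kappa(\Psi - m(A))$. Consequently, the expected sum of $I(A)$ over all episodes of any policy is at most $5DR^*(n)$.
\end{lemma}
\begin{proof}
For $a \in [0,1]$, form $W^a$ from $W$ by replacing each $W_e$, $e \in A$, with $W'_e$ independently with probability $a$. Let $v(a) = \E h(W^a) - m(A)$. The expected increase is $v(1) - v(0)$, and
\[
v'(a) = \sum_{e \in A} \E\, d_e(\lambda_e(W^a)) \ge 0.
\]
By \eqref{eq:bellman}, $\E(\lambda - W^a_e)^+ = \phi_e(\lambda) - m_e + a\, d_e(\lambda) \ge (1/\kappa + a)\, d_e(\lambda)$. So \eqref{eq:exchange} gives $(1/\kappa + a) v'(a) \le v(a)$. Thus $v(1) \le (1+\kappa) v(0)$, which is the upper bound.

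For the lower bound, it suffices to bound $v(1/D) - v(0)$. For $e \in A$, realize $Z_e = W_e^{1/D}$ as its quantile at $U_e$. By \eqref{eq:cdf}, $\min\{Z_e, \gamma_e\} = W^-_e$. Replace $W_e$ by $Z_e$ for $e \in A$, one at a time in the order $\prec$. Let $w$ be the vector just before $e$ is replaced. The replacement adds $\E\, d_e(\lambda_e(w))/D$.

We have $w \ge W^-$, so $\lambda_e(w) \ge \lambda_e(W^-)$. If $w_{e'} > \gamma_e$, then $e' \prec e$ and $W_{e'} \ge \gamma_e$. So $\lambda_e(w) \le \gamma_e$ when $e$ is open. On this event, \eqref{eq:bellman} gives $d_e(\lambda_e(w)) \ge \kappa(\lambda_e(W^-) - m_e)^+$. This proves the lower bound.

Finally, let $\pi$ have regret $R$ at horizon $n$. In its first $n-1$ episodes, $\E\Psi$ increases by at most $\kappa R$, and it ends within $s_n \le R/n = 4\kappa R$ of $\E h(\mu)$. So the initial potential is within $5\kappa R^*(n)$ of $\E h(\mu)$. This bounds its expected increase under any policy, over any number of episodes.
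\end{proof}

\begin{lemma}
\label{lem:main}
At every posterior and for every basis $B$, the value in \eqref{eq:Lambda} satisfies
\[
\Lambda \le 2\big(h(u) - m(B)\big) + \frac{800}{D}\big(\Psi - m(B)\big).
\]
\end{lemma}
\begin{proof}
Fix $\theta \ge 0$. Let $G$, $G^-$, and $H$ be the sets on which $W$, $W^-$, and $u$ exceed $\theta$. The set $H$ is deterministic. Let $q_e = \PP(e \in G)$ and $q^-_e = \PP(e \in G^-)$. If $\theta < \gamma_e$, then $q_e - q^-_e = \kappa F_e(\theta)/D$, and $\kappa F_e(\theta) \le q_e$ by \eqref{eq:cdf}. Otherwise $q_e = 0$. In both cases,
\begin{align}
q_e - q^-_e \le \min\{q_e, 1 - q_e\}/D. \label{eq:thin}
\end{align}
Let $\mathcal{E}_e$ be the event that $e$ is open and $e \in \cl(G^- - e)$. It is independent of $U_e$. If $e \notin H$, then $\theta - m_e \ge DI_e$, and Markov's inequality gives $\PP(\mathcal{E}_e) \le 1/D$. Put $\iota = \sum_{b \in B - H} \PP(\mathcal{E}_b)$. Then $\int \iota\, d\theta \le I(B)$.

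Let $<$ be the order that puts $B \cap H$ first and the other items in the order $\prec$. Let $T$ and $T^-$ be the greedy bases of $G$ and $G^-$ in this order. Every item of $T - H$ is open, since otherwise it would be spanned by earlier items of $G$.

\emph{Step 1: $T^-$ is close to $T$.} Let $\nu = \E|T - B| + \E|(B \cap \cl(G)) - G|$. We claim that
\begin{align}
\int \nu\, d\theta \le 3(\Psi - m(B)), \qquad \E|T^- - T| \le \nu/D. \label{eq:step1}
\end{align}
The second term of $\nu$ integrates to $\sum_{b \in B} \E(\lambda_b(W) - W_b)^+$, which is at most $\Psi - m(B)$ by \eqref{eq:exchange}. For the first term, write
\[
|T - B| = \big(f(G) - |B \cap G|\big) + |(B \cap G) - T|.
\]
The expectation of the first part integrates to $\Psi - m(B)$. An item $b \in (B \cap G) - T$ is not in $H$, so $m_b \le \theta < \lambda_b(W)$. The second part therefore contributes at most $\sum_{b \in B} \E(\lambda_b(W) - m_b)^+$, which is at most $\Psi - m(B)$ by Jensen's inequality and \eqref{eq:exchange}.

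Let $\mathrm{Cyc}$ be the set of cyclic items of $G$. The set $T \cap \mathrm{Cyc}$ is a basis of $\mathrm{Cyc}$. The independent set $T^- \cap \mathrm{Cyc}$ contains both $T^- - T$ and $T \cap \mathrm{Cyc} \cap G^-$. Hence $|T^- - T| \le |(T \cap \mathrm{Cyc}) - G^-|$. By \eqref{eq:thin}, an item $e$ lies in the last set with probability at most $\PP(e \in T)/D$, and also at most $\PP(e \in \cl(G) - G)/D$. Use the first bound outside $B$ and the second on $B$. This proves \eqref{eq:step1}.

\emph{Step 2: items that are often unspanned.} Let $Q$ contain the items $e \notin B + H$ with $\PP(e \notin \cl(G^- - e)) \le 1/16$, and let $O = E - B - H - Q$. Every non-cyclic item of $G^-$ lies in $T^-$. So
\begin{align}
q^-(O) \le 16\, \E|T^- - B| \le 32\nu. \label{eq:step2}
\end{align}

\emph{Step 3: items that are usually spanned.} Let $S = Q \cap G^-$ and $\omega = \E[f(H + S) - f(H)]$. We claim that
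\begin{align}
\omega \le 99\nu/D + 3\iota. \label{eq:step3}
\end{align}
Call $e \in Q$ \emph{new} if $e \notin \cl(H + S_{<e})$, and let $a_e$ be the probability of this event. Then $\omega = \sum_{e \in Q} q^-_e a_e$. We use the following fact twice.
\begin{quote}
$(*)$ For any set $Y$, at most $|Y|$ new items $e \in S$ lie in $\cl(H + Y + S_{<e})$.
\end{quote}
Indeed, $f(H + Y + S_{<e}) - f(H + S_{<e})$ starts at no more than $|Y|$, never increases as $e$ advances, and drops by one at each such item.

Let $Q_0 = \{e \in Q : a_e \le 1/4\}$, and let $\Pi$ be the greedy basis of $Q_0$ after contracting $H$. Let $Y$ be the set of new items of $\Pi$, so that $\E|Y| \le |\Pi|/4$. Each $e \in Q_0$ lies in $\cl(H + \Pi_{\le e}) \subseteq \cl(H + Y + S_{<e})$. By $(*)$, $\sum_{e \in Q_0} q^-_e a_e \le |\Pi|/4$. Also $H + S$ spans $\Pi - Y$, so $\omega \ge 3|\Pi|/4$. Thus $Q_0$ contributes at most $\omega/3$ to $\omega$.

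Each item of $Q$ is open with probability at most $1/16 + 1/D \le 1/8$. Let $X$ be the set of items of $S$ that are new and not open. Then
\[
\E|X| \ge \sum_{e \in Q - Q_0} q^-_e (a_e - 1/8) \ge \frac12 \sum_{e \in Q - Q_0} q^-_e a_e \ge \frac\omega3.
\]
Now let $Y$ consist of $T^- - T$ and the items of $T - H - Q$ that are cyclic in $G^-$. An item $e \in X$ is not in $T$. So either $e \in T^- - T \subseteq Y$, or $e$ forms a circuit with earlier items of $T^-$. Each of these earlier items lies in $H$, in $S_{<e}$, or in $Y$. By $(*)$, $|X| \le |Y|$. Every $e \in Y \cap T$ lies in $G^-$, satisfies $\mathcal{E}_e$, and belongs to $O$ or to $B - H$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
\E|Y| \le \nu/D + q^-(O)/D + \iota \le 33\nu/D + \iota.
\]
This proves \eqref{eq:step3}.

\emph{Step 4: duality.} In \eqref{eq:Lambda}, write $h(p)$ as a maximum over points $y$ of the base polytope, exchange the minimum and the maximum, and minimize over each $p_e$. Since $q_e$ is non-increasing in $\theta$,
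\[
\Lambda + m(B) = \max_y \int_0^\infty \Big[y(\{b \in B : m_b > \theta\}) + \sum_{e \notin B} \min\{y_e, q_e/D\}\Big] d\theta.
\]
For each value of $S$, the items of $\cl(H + S)$ contribute at most $f(H + S)$ to the integrand. They include all $b \in B$ with $m_b > \theta$. Every other item that contributes is in $O$ or is a new item of $Q$, and it contributes at most $2q^-_e/D$. Averaging over $S$, the integrand is at most
\[
f(H) + \omega + 2\omega/D + 64\nu/D \le f(H) + 6\iota + 262\nu/D.
\]
Therefore $\Lambda \le h(u) - m(B) + 6I(B) + 786(\Psi - m(B))/D$. To finish, note that $DI(B) = u(B) - m(B) \le h(u) - m(B)$.
\end{proof}

In an episode of the spending step, call an item with $b_e > 0$ \emph{obstructed} if it is spanned in $M_P$ by the selected items that precede it in the scan. Call it \emph{blocked} if it is obstructed in more than $4D^2k$ episodes. An item that is not blocked receives all of its $\sigma_e$ plays. Items with $b_e = 0$ have $\sigma_e = 0$ and are never blocked.

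\begin{lemma}
\label{lem:blocked}
Given the checkpoint, the event that $e$ is blocked depends only on the observations and virtual times of other items. Moreover, $\sum_e b_e\, \PP(e \text{ is blocked}) \le \Lambda$.
\end{lemma}
\begin{proof}
Whether an item is selected never depends on items later in the scan, which proves the first claim. Fix an episode with selected set $S$. For every $a > 0$, the obstructed items with $b_e/x_e > a$ are spanned in $M_P$ by the items of $S$ with $b_e/x_e > a$. Since $x$ lies in the base polytope of $M_P$, the $x$-mass of the former is at most the number of the latter. Integrating over $a$, the budgets of the obstructed items sum to at most $\sum_{e \in S} b_e/x_e$.

By Lemma~\ref{lem:single}(b) in the Appendix and \eqref{eq:market}, $\E\sigma_e \le 4kDx_e$. So the expected sum over all episodes is at most $4kD\, b(E) \le 4D^2k\Lambda$. Now apply Markov's inequality.
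\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $\pi$ be any policy and let $R = \sum_{t \le n} r_t \ge R^*(n)$. Let $\Lambda_j$ be the value of $\Lambda$ in stage $j$, and put $\cZ = \sum_{j \le J} k_j \E\Lambda_j$.

\emph{Searching.} Let $A_0, A_1, \dots$ be the bases that the search of stage $j$ would play if it never stopped. Its length $N$ is independent of them and satisfies $\PP(N > i) = k\PP(N = i)$. So $k\, \E I(A_N) = \E\sum_{i<N} I(A_i)$, where each $I$ is evaluated at the corresponding posterior. At the checkpoint,
\[
h(u) - m(B) \le DI(A_N) + h(m) - m(B).
\]
Also $\E[h(m) - m(B)] \le \rho_j - \rho_{j+1}$ and $\E[\Psi - m(B)] \le \rho_j$. By Lemmas~\ref{lem:potential} and~\ref{lem:main},
\begin{align}
\cZ \le 10D^2 R + 2\cY + 800\cX/D. \label{eq:Z}
\end{align}

\emph{Spending.} Let $w$ be the posterior mean at the end of the spending step, before the stored observations of $B$ are read. In each episode, apply \eqref{eq:complete} to the selected items with $w_e > P_e$. By Lemma~\ref{lem:single}(a), an unblocked item with $m_e(\sigma_e) > P_e$ is selected in $k$ of the $5D^2k$ episodes. Averaging over the episodes gives
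\begin{align}
\E\sum_{e \notin B \text{ unblocked}} (m_e(\sigma_e) - P_e)^+ \le 5D^2\, \E[h(w) - m(B)] \le 5D^2(\rho_j - \rho_{j+1}). \label{eq:realized}
\end{align}
For each $e \notin B$, condition on the checkpoint, the coins of $\pi$, and the sequences and virtual times of the other items. This decides whether $e$ is blocked. Apply Lemma~\ref{lem:single}(c) to $\tau_e$ if it is, and Lemma~\ref{lem:single}(d) if it is not. Substitute the results in \eqref{eq:benefit}, and use \eqref{eq:market}, \eqref{eq:leadcost}, \eqref{eq:realized}, and Lemma~\ref{lem:blocked}. This gives
\[
\rho_j \le s_k + 2\E\Lambda_j + \frac43 \E\Lambda_j + 5D^2(\rho_j - \rho_{j+1}) + \frac{4}{3k} C_j + \frac{4\kappa}{3}\big(R + 2k\, \E\Lambda_j\big).
\]

\emph{Summation.} Multiply by $k = k_j$ and sum over $j \le J$. Lemma~\ref{lem:once} gives $\sum_j C_j \le R + 2\cZ$. Since $s_t$ is non-increasing, \eqref{eq:schedule} gives $\sum_j k_j s_{k_j} \le (4/\alpha)\sum_{t \le n} s_t \le 4R/\alpha$. Also $\kappa k_j \le 1/4$ and $\kappa\sum_j k_j \le 1/2$. Therefore
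\[
\cX \le (4/\alpha + 2) R + 5D^2\cY + 7\cZ.
\]
Now use \eqref{eq:Z} and $\cY \le 2R + 2\alpha\cX$. The coefficient of $\cX$ on the right becomes
\[
2\alpha(5D^2 + 14) + 5600/D \le 1/2.
\]
So $\cX$, $\cY$, and $\cZ$ are all $O(D^2)R$.

\emph{The regret.} The first $k$ episodes of stage $j$ have regret $k\rho_j$. A basis $A$ played in the search has $m(A) \ge h(m) - DI(A)$. By Lemma~\ref{lem:potential}, all searches together have regret at most $\cX + 5D^2R$. By \eqref{eq:complete}, Lemma~\ref{lem:single}(b), and \eqref{eq:market}, the spending step has regret at most $5D^2k\rho_j + 2kD\,\E\Lambda_j$. Hence $R(n) = O(D^4)R$. Finally, take the infimum over $\pi$.
\end{proof}

\subsection{Improvement over Standard Policies}
\label{sec:compare}

In both examples below, the weights are noiseless. First take a uniform matroid of rank two, with one known item of weight $1/2$ and an even number $l \approx \sqrt n$ of other items. Each of these has weight $1$ with probability $2/n$ and weight $0$ otherwise. Testing them one at a time, next to the best known item, has no regret if all are $0$ and regret at most $2l$ otherwise. So $R^*(n) \le 4l^2/n = O(1)$. At discount $1 - 1/n$, their Gittins index is $2/(3 - 2/n) > 1/2$. Hence $\greedy$ on Gittins indices tests them in pairs, and its regret is at least $(1 - 2l/n)\, l/4 = \Omega(\sqrt n)$.

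Next take rank one, a known item of weight $1 - 1/n$, and $n^3$ items that have weight $1$ with probability $1/(2n)$ and weight $0$ otherwise. Then $R^*(n) \le 1$. With constant probability, {\tt OPM} and Thompson sampling spend all $n$ episodes on untested items and find only zeros.

\subsection{Lower Bounds}
\label{sec:lower}

Repeating the best basis under the prior has ratio at most $n$. Our first lower bound shows that this cannot be improved by more than a constant when the spread is large. It hides a partition in the oracle, in the manner of \citet{goemans}. Here the agent plays a basis by naming an ordering, and we count the $L$ values of $f$ that the basis reveals as queries.

\begin{proposition}
\label{prop:oracle}
Let $c \ge 4$ be an integer, $n \le c/4$, and $d$ a sufficiently large even number. For every policy that makes at most $2^d$ queries, there is a polymatroid bandit with $L = 1000cd$ items and spread at most $c$ on which $R(n) \ge ncd/2$ and $R^*(n) \le 21cd$.
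\end{proposition}
\begin{proof}
Each item has noiseless weight $1$ with probability $1/c$, and weight $0$ otherwise. Assign the items independently and uniformly to classes $Z_1, \dots, Z_{100}$. Let
\[
f(X) = \min\Big\{cd,\ \sum_{i=1}^{100} \psi(|X \cap Z_i|)\Big\}, \qquad \psi(s) = c\min\{s, d/2\} + (s - d/2)^+.
\]
This is an integer polymatroid with $f(e) = c$. Let $f_0(X) = c\min\{|X|, d\}$. Then $f(X) = f_0(X)$, unless more than $d/2$ of the first $\min\{|X|, d\}$ items of $X$ share a class. For fixed $X$, this has probability at most $100 \cdot 5^{-d}$. So with probability $1 - o(1)$ as $d \to \infty$, the policy runs exactly as it would on $f_0$.

On $f_0$, it observes at most $nd$ items. The expected number of these with weight $1$ is at most $nd/c \le d/4$, so each episode returns at most $cd/4$ in expectation. Since $\E h(\mu) = (1 - o(1))cd$, its average regret is at least $(3/4 - o(1))ncd$.

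With probability $1 - o(1)$, both $Z_1$ and $Z_2$ have at least $5cd$ items. Fix such a partition on which the regret is at least $ncd/2$. An ordering that starts with $cd/2$ items of one class observes all of them, since $\psi(cd/2) < cd$. So $20$ episodes suffice to observe $5cd$ items in each of the two classes. With probability $1 - o(1)$, this finds $d/2$ items of weight $1$ in each, and these span. Hence $R^*(n) \le 21cd$.
\end{proof}

Our second lower bound shows that Theorem~\ref{thm:matroid} does not extend to spread $2$. It lets one item cover different needs at different times, an idea from the multistage matroid problem of \citet{gtw}. We use the following theorem of \citet{chlebik}. There is a constant $C_0$ such that, for all large $\Delta$, it is NP-hard to approximate the minimum dominating set in graphs of maximum degree $\Delta$ within a factor of $\ln\Delta - C_0\ln\ln\Delta$.

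\begin{proposition}
\label{prop:hard}
There is a constant $a_0 > 0$ such that the following holds for every sufficiently large $n$. Unless $\mathrm{NP} \subseteq \mathrm{BPP}$, no efficient policy has ratio $a_0\log\log n$ at horizon $n$ on all polymatroids of spread at most $2$.
\end{proposition}
\begin{proof}
Let $\Delta$ be the largest integer such that $T = \Delta^2 + 1$ satisfies $T^{3T} \le n$. Then $\ln\Delta = \Theta(\log\log n)$. Take a graph on a vertex set $V$ with maximum degree $\Delta$ and domination number $\mathrm{opt} \ge |V|/T$. Color it with $1, \dots, T$ so that no closed neighborhood repeats a color. For a vertex $v$ of color $i$, let $t_v = T^{3i}$. Let $M = n + |V|$.

Each vertex $v$ has one \emph{slot} and three kinds of items:
\begin{itemize}
\item one \emph{backup} of known value $1 - 1/t_v$, which can fill slot $v$;
\item $M$ \emph{paid} items, each of which can fill any one slot in the closed neighborhood of $v$;
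\item $M$ \emph{free} items, each of which can fill slot $v$.
\end{itemize}
Let $f(X)$ be the largest number of slots that $X$ can fill, plus the number of free items in $X$. The spread is at most $2$. A basis corresponds to a set of items that fills all slots, and the free items are always observed.

Paid and free items have values $0$ or $1$ with equal probability. An observation reveals the value with probability $\eta = 1$ for paid items and backups, and $\eta = 1/(MTt_v)$ for the free items of $v$. To realize this with i.i.d.\ weights, let $\zeta$ be the smallest $\eta$. An item of value $y$ has weight $1/2 + \zeta(y - 1/2)/\eta$ with probability $\eta$, and weight $1/2$ otherwise. Its mean is $1/2 + \zeta(y - 1/2)$, so we measure regret in units of $\zeta$. Define the \emph{loss} as the sum, over episodes and slots, of one minus the value in the slot. The expected loss is at least the regret, and exceeds it by at most $n|V|2^{-M} \le 1$.

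We first show that $R^*(n) \le 6\,\mathrm{opt}$. Partition $V$ into $\mathrm{opt}$ groups, each consisting of a dominating vertex and some of its neighbors. In each group, try the paid items of the dominating vertex in its own slot until one has value $1$, with backups in the other slots. The expected loss is at most $4$. Afterwards, fill each slot with a revealed free item of value $1$ if it has one. Put the paid item in the remaining slot of lowest color, and use backups elsewhere.

For $t \le n$, slot $v$ has no revealed free item of value $1$ after $t$ episodes with probability at most $\exp(-t/(4Tt_v))$. So it waits at most $5Tt_v$ episodes in expectation. Slot $v$ uses its backup only while a slot of lower color in its group is waiting. This lasts at most $5\Delta t_v/T^2$ episodes in expectation and costs at most $5\Delta/T^2$. The total over a group is at most $2$, which proves the claim.

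Conversely, simulate a policy with ratio $a$ and $\delta = \zeta$. Output the vertices that have a paid item played, together with all vertices that these do not dominate. The first play of a paid item has expected loss $1/2$. Suppose that $v$ is undominated and none of its free items is revealed in the first $t_v$ episodes. Then the conditional expected loss in slot $v$ is at least $1/t_v$ in each of these episodes. An early revelation has probability at most $1/T$. So the expected size of the output is at most twice the expected loss plus $|V|/T$, which is at most $(12a + 5)\,\mathrm{opt}$. The output is a dominating set. Markov's inequality and the theorem above complete the proof.
\end{proof}

\subsection{Discussion of Theoretical Results}

Our bounds on the best ratio of an efficient policy are as follows.
\begin{center}
\begin{tabular}{lll} \hline
Class & Upper bound & Lower bound \\ \hline
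Matroids & $O(1)$ & $1$ \\
Spread at most $2$ & $O(\log n)$ & $\Omega(\log\log n)$, unless $\mathrm{NP} \subseteq \mathrm{BPP}$ \\
Spread at most $c$ & $O(c^2\log n)$ & $\Omega(c)$, at $n = \lfloor c/4 \rfloor$ \\
All polymatroids & $n$ & $\Omega(n)$ \\ \hline
\end{tabular}
\end{center}
The logarithm in Theorem~\ref{thm:poly} disappears on instances where $R^*(n)$ grows like a positive power of $n$, because the sum in that theorem is then geometric.

The proofs also explain why matroids are special. In a matroid, an item is observed by occupying the same place in which it earns its reward. So a single price $\lambda_e$ governs both, and this is what Lemma~\ref{lem:potential} uses. With spread $2$, an item can be observed through one unit and earn through another. The instance in Proposition~\ref{prop:hard} does only this: its base polytope is a translate of that of a matroid.

\section{Related Work}

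Matroid and polymatroid semi-bandits are due to \citet{matroid} and \citet{source}. For matroids, \citet{talebi} attain the optimal asymptotic regret, and \citet{chenhonda} give a polynomial-time algorithm for both stochastic and adversarial weights. These guarantees are asymptotic or worst-case. They do not compare with the best policy for a given prior and horizon. For classical bandits with regular priors, the growth of the Bayesian regret was found by \citet{lai}, and finite-time bounds are in \citet{atsidakou}.

The Gittins rule is not optimal in general when several arms are played, and \citet{pandelis} give a sufficient condition under which it is. \citet{farias} and \citet{gm13} approximate the optimal Bayesian \emph{reward} within a constant factor, which allows linear regret. Closest in spirit to our work, \citet{sellke} prove a conjecture of \citet{gm14}: with one arm played per round, Thompson sampling makes at most twice the optimal expected number of \emph{mistakes}. That measure does not weight a mistake by its size, and Section~\ref{sec:compare} shows that it does not control regret. We know of no earlier multiplicative guarantee for the Bayesian regret on general matroids or polymatroids.

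We borrow several tools. Charges and excursions are from \citet{weber}. For rank one, our potential is the integral of \citet{whittle}. Its form as an expected optimum of surrogate weights follows work on costly information \citep{singla,markov,chawla}. There, inspections have given costs and one basis is chosen at the end. Here, an observation costs whatever it displaces, and every episode counts. The spending rule is in the spirit of randomized ski rental \citep{karlin}, and the program for $x$ is of the type of \citet{eg}. Classifying items by their probability of being spanned also appears in contention resolution \citep{ocrs}.

\section{Conclusions}

On matroids, greedy structure is enough to learn efficiently within a constant factor of the best possible regret, for every prior and horizon. On polymatroids, the factor is at most polynomial in the spread and logarithmic in the horizon, and it must grow with both.

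Our results assume known priors and independent items, while \citet{source} allow correlated weights. The constant in Theorem~\ref{thm:matroid} is very large, so $\pme$ as analyzed is not a practical method, and we report no experiments. We leave open the gaps between $\log\log n$ and $\log n$, and between $c$ and $c^2$. We also do not know whether a constant ratio on matroids is possible with indices that depend on one item only.

\appendix

\section{Technical Lemma}

We fix an item $e \notin B$ in the spending step and drop its subscript. Recall that $P \ge p$, so $g(0) \le b$, and that $\kappa k \le 1/4$.

\begin{lemma}
\label{lem:single}
Let $\tau \le k$ be a stopping time of the observations that does not depend on $\xi$. Then:
\begin{enumerate}
\item[(a)] If $m(\sigma) > P$, then $\sigma = k$.
\item[(b)] $\E\sum_{i<\sigma} \ell(i) \le 2kb$ and $(P - p)\,\E\sigma \le 4kb$.
\item[(c)] $\E(m(\tau) - P)^+ \le \frac43 b + \frac{4\kappa}{3} \E\sum_{i<\tau} \ell(i)$.
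\item[(d)] $\E(m(\tau) - P)^+ \le \E(m(\sigma) - P)^+ + \frac{4}{3k} \E\sum_{i < \sigma \wedge \tau} \ell(i) + \frac{4\kappa}{3} \E\sum_{i<\tau} \ell(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $g(i) \ge (m(i) - P)^+$. So if $m(i) > P$, the next play takes no virtual time. This proves (a).

By \eqref{eq:bellman}, the conditional mean of $g(i+1)$ is at most $(1+\kappa) g(i) + \kappa\ell(i)$. Also $(1+\kappa)^k \le 4/3$. So for stopping times $\nu \le \nu' \le k$, optional stopping gives
\begin{align}
\E_\nu\, g(\nu') \le \frac43 \Big(g(\nu) + \kappa\, \E_\nu \sum_{\nu \le i < \nu'} \ell(i)\Big), \label{eq:growth}
\end{align}
where $\E_\nu$ conditions on $\xi$ and on the first $\nu$ observations. The choice $\nu = 0$ and $\nu' = \tau$ proves (c).

Let $\sigma(v)$ be the number of plays that fit into virtual time $v$, capped at $k$, so that $\sigma = \sigma(k)$. For the virtual time $\Xi = \xi_i \ell(i)/g(i)$ and any $a \ge 0$,
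\[
\ell(i)\, \PP(\Xi \le a) = g(i)\, \E\min\{\Xi, a\},
\]
where only $\xi_i$ is random. Both sides vanish if $\ell(i) = 0$ or $g(i) = 0$. Apply this with $a$ equal to the virtual time that remains after the first $i$ plays, and sum over $i < \tau$. We get
\begin{align}
\E\sum_{i < \sigma \wedge \tau} \ell(i) = \int_0^k \E\big[g(\sigma(v))\, \I{\sigma(v) < \tau}\big] dv. \label{eq:rent}
\end{align}

Let $Z = \E\sum_{i<\sigma} \ell(i)$. By \eqref{eq:rent} with $\tau = k$, and by \eqref{eq:growth}, $Z \le \frac43 k(b + \kappa Z) \le \frac43 kb + Z/3$. So $Z \le 2kb$. Inequality \eqref{eq:growth} also holds at the lower price $p$, where it gives $\E(m(\sigma) - p)^+ \le \frac43(b + \kappa Z) \le 2b$. Now $P - p \le \ell(i) + (m(i) - p)^+$, and $(m(i) - p)^+$ is a submartingale. Hence
\[
(P - p)\,\E\sigma \le Z + k\,\E(m(\sigma) - p)^+ \le 4kb.
\]
This proves (b).

For (d), fix $v \in [0,k]$. Since $(m(i) - P)^+$ is a submartingale, the event $\tau \le \sigma(v)$ contributes at most $\E(m(\sigma) - P)^+$ to $\E(m(\tau) - P)^+$. By \eqref{eq:growth}, its complement contributes at most
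\[
\frac43 \E\big[g(\sigma(v))\, \I{\sigma(v) < \tau}\big] + \frac{4\kappa}{3} \E\sum_{i<\tau} \ell(i).
\]
Average over $v$ and use \eqref{eq:rent}.
\end{proof}

\section{Implementation}
\label{sec:implementation}

We treat all observations of an item after its $n$-th as uninformative. This does not change the problem in the first $n$ episodes, and the proofs apply to the modified sequences. We count a draw of a uniform or exponential variable as one operation.

The indices of both algorithms are computed by dynamic programming on the chain of a single item. The optimal stopping set changes only at the index of a state. So $\phi_e$ is piecewise linear with at most one breakpoint per state, and $W_e$ has an explicit finite distribution.

Both programs in the pricing step are linear programs, and $\greedy$ optimizes over the base polytope. The ellipsoid method therefore finds $p$, $x$, and $P$ in polynomial time. Only polynomially many pieces of $\lg$ matter, because $P_e \le h(P) \le K + 2L$ implies $x_e \ge b_e/(D(K + 2L))$.

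It remains to compute $I$. Each $I_e$ is the mean of a variable in $[0,1]$ that can be sampled efficiently. With $O(\varepsilon^{-2}\log(2L))$ fresh samples per episode, the expected largest error is at most $\varepsilon$. The chosen basis $A$ then satisfies $\E u(A) \ge h(u) - 2DK\varepsilon$. Lemmas~\ref{lem:potential} and~\ref{lem:main} hold for every basis, with the exact $I$. The optimality of $A$ is used only to derive \eqref{eq:Z} and to bound the regret of the search, and both bounds grow by $O(nK\varepsilon)$. Choosing $\varepsilon$ as a small constant times $\delta/(nK)$ gives $R(n) \le CR^*(n) + \delta$.

\end{document}
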